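\documentclass[runningheads]{llncs}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,booktabs}
\newcommand{\MT}{\textsc{MinTurn}}
\newcommand{\NP}{\textsf{NP}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\mb}{\bar m}

\begin{document}
\title{Approximating the Number of Turns in the Line-Based Dial-a-Ride Problem without Time Windows and Shortcuts}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{Approximating the Number of Turns}
\institute{}
\maketitle

\begin{abstract}
In the line-based Dial-a-Ride problem, shared vehicles operate along a fixed sequence of stops, and no ride may take longer than a given multiple of the direct travel time. The problem \MT{} asks how many turns per vehicle are needed to serve as many requests as possible. We study its approximability without time windows and shortcuts, where passengers delay each other only by boarding and alighting. The best possible ratio was known to lie between a constant and the vehicle capacity~$c$.

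We give a deterministic polynomial-time $O(\sqrt m\log^7m)$-approximation when the trip lengths fall into at most $m\ge2$ classes $[2^i,2^{i+1})$. For arbitrary trip lengths, $m$ may be replaced by $2+\log c$. Assuming the Small-Set Expansion Hypothesis, we show that approximation within $\Omega(\sqrt m/\log m)$ is \NP-hard for every large fixed~$m$ and unbounded capacity. Under this hypothesis and $\textsf{P}\ne\NP$, the exponent $1/2$ of $m$ is therefore optimal, and no constant ratio is possible.
\end{abstract}

\section{Introduction}
A ridepooling operator wants full vehicles, but every additional passenger delays those already on board. The \emph{line-based Dial-a-Ride problem} (\textsc{liDARP})~\cite{RSS} limits this delay by a \emph{service promise}: the ride time must stay within a fixed multiple of the direct travel time. Lauerbach, Reiter, and Schmidt~\cite{LRS} introduced the problem \MT{} of finding the number of turns that the vehicles need. Without time windows, this is essentially the number of runs along the line that it takes to keep all promises.

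They showed that \MT{} is \NP-hard as soon as the promise is combined with a boarding time, even without time windows and shortcuts, and they asked for approximation algorithms. We determine the approximability of this case in terms of the number $m$ of different scales of trip lengths. It is $\sqrt m$ up to polylogarithmic factors in~$m$, where the lower bound assumes the Small-Set Expansion Hypothesis.

Section~\ref{sec:def} fixes the model, Section~\ref{sec:rel} reviews earlier work, and Section~\ref{sec:con} states the results. The algorithm is developed in Section~\ref{sec:alg} and the lower bound in Section~\ref{sec:hard}. Section~\ref{sec:end} lists open questions. Statements marked with ``$\star$'' are proved in the appendix.

\section{Problem Definition}\label{sec:def}
We use the model of~\cite{LRS} and call an instance \emph{plain} if it has neither time windows nor shortcuts. The stops are then points on the real line, and the travel time $t_{i,j}$ between two stops is their distance. There are $k$ vehicles of capacity~$c$ and $n$ requests. A request~$p$ is one passenger with origin $o_p$ and destination $d_p\ne o_p$. It is \emph{ascending} if $o_p<d_p$ and \emph{descending} otherwise.

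A \emph{route} is a sequence of \emph{waypoints}, that is, of pick-ups and drop-offs. Each waypoint takes the \emph{service time}~$t_{\mathrm s}$. Vehicles may turn only when empty, so a route consists of alternately ascending and descending \emph{subroutes}, each of which counts as one turn. A subroute is \emph{feasible} if it respects the capacity and, for each of its requests~$p$, at most $\alpha\, t_{o_p,d_p}$ time passes between the end of the pick-up and the start of the drop-off. Here $\alpha\ge1$ is part of the input. Since waiting never helps, this promise says that at most
\[
 b_p=(\alpha-1)\,t_{o_p,d_p}/t_{\mathrm s}
\]
waypoints lie between the two waypoints of~$p$. We call $b_p$ the \emph{budget} of~$p$.

In a plain instance all requests can be served. \MT{} asks for the least number $\tau$ such that $k$ routes with at most $\tau$ turns each serve them all. Let $K_1\ge K_2$ be the least numbers of feasible subroutes needed for the two directions. Then \cite[Lemma~3]{LRS} gives
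\begin{equation}\label{eq:tau}
 \tau=\max\bigl\{\lceil (K_1+K_2)/k\rceil,\ 2\lceil K_1/k\rceil-1\bigr\}.
\end{equation}
Its proof also shows that $K$ feasible subroutes per direction can be joined into $k$ routes with at most $2\lceil K/k\rceil$ turns each. We may therefore concentrate on the ascending requests. We write $K^*$ for the least number of feasible subroutes that serve them.

\paragraph{Conventions}
The cases $t_{\mathrm s}=0$ and $\alpha=\infty$ are polynomially solvable~\cite{LRS}, and we exclude them. A \emph{length class} is a set $[2^i,2^{i+1})$ with $i\in\mathbb Z$. We let $m$ be the number of length classes that contain a direct travel time $t_{o_p,d_p}$, and we put
\[
 \mb=2+\min\{m,\lceil\log_2c\rceil\}.
\]
We write $[N]=\{1,\dots,N\}$, and $|I|$ for the length of an interval~$I$. The \emph{hull} of a set of intervals is the smallest interval containing them. A \emph{subcover} of a finite set of intervals is a minimal subset with the same union. No point lies in three members of a subcover.

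\section{Related Work}\label{sec:rel}
Reiter et al.~\cite{RSS} introduced the \textsc{liDARP}, and one of their integer programs models the turns of each vehicle explicitly. Lauerbach et al.~\cite{LRS} separated the polynomial from the \NP-hard cases of \MT. For plain instances they proved that ratios below~$3$ are \NP-hard. Their interval colouring argument yields a $c$-approximation of $K^*$ that never pools passengers. We are not aware of a better previous guarantee. De Paepe et al.~\cite{Paepe} classified the complexity of many other Dial-a-Ride problems. The approximation results of Charikar and Raghavachari~\cite{CR} and of Zhao and Xiao~\cite{ZX1,ZX2} concern the distance driven and do not enforce a service promise.

We borrow several ideas from other areas. Davies and McCarty~\cite{DM} and Davies~\cite{Dav} colour circle graphs by means of \emph{pillars}. From them we take the binary ordering of pillars, the colouring of intervals through a pillar by height, and the counting argument in Lemma~\ref{lem:cut}. The number of length classes is a standard parameter in wireless scheduling~\cite{GOW}, and Lemma~\ref{lem:split} is an analogue of signal strengthening~\cite{HW}. The proof of Lemma~\ref{lem:greedy} resembles stopping-time arguments for Carleson families~\cite{LN}. The atoms in Lemma~\ref{lem:two} adapt the grid method for partitioning the edges of a graph, see~\cite{YKSM}. Our reduction uses randomly permuted tuples of vertices as in~\cite{RS,RST}, and nests instances in the spirit of Chuzhoy and Naor~\cite{CN}.

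\section{Our Contribution}\label{sec:con}
For plain instances, we serve the ascending requests with
\[
 O(\log^7\mb)\cdot\min\bigl\{(K^*)^2,\ K^*\sqrt{\mb},\ K^*+\mb^2\bigr\}
\]
subroutes in polynomial time. Table~\ref{tab} lists the consequences for \MT{} and our lower bound. The ratios do not depend on the number of requests or stops, on the promise, or on the service time. The lower bound matches the dependence on~$m$ up to logarithmic factors. We do not claim that the dependence on~$c$ is optimal.

\begin{table}[htb]
\centering
\caption{Approximability of \MT{} on plain instances, for large $m$ and $c$. SSEH is the Small-Set Expansion Hypothesis.}\label{tab}
\begin{tabular}{l@{\hskip9pt}l@{\hskip9pt}l@{\hskip9pt}l}
\toprule
Instances & Ratio & Complexity & Ref.\\
\midrule
all & less than $3$ & \NP-hard & \cite{LRS}\\
all & $O(\sqrt m\log^7m)$ & polynomial & Thm.~\ref{thm:alg}\\
all & $O(\sqrt{\log c}\,(\log\log c)^7)$ & polynomial & Thm.~\ref{thm:alg}\\
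$k\ge\mb^2$ & $O(\log^7\mb)$ & polynomial & Thm.~\ref{thm:alg}\\
$k=1$, $c=n$, $m$ fixed & $\Omega(\sqrt m/\log m)$ & \NP-hard under SSEH & Thm.~\ref{thm:hard}\\
\bottomrule
\end{tabular}
\end{table}

The square root arises because a long trip disturbs short trips at both of its ends. Either end alone can be handled with polylogarithmic loss, essentially by grouping requests with nearby endpoints. Grouping by origin and grouping by destination are incompatible, however, and the algorithm balances the two. The lower bound shows that a much better compromise is hard to find even when one exists.

\section{Approximation Algorithms}\label{sec:alg}
All constructions in this section take deterministic polynomial time, and all hidden constants are absolute.

\subsection{From Subroutes to Sparse Sets}
We begin by removing the capacity from the problem. A set $F$ of closed intervals is \emph{$w$-sparse} if every $I\in F$ contains at most $w|I|$ endpoints of members of~$F$, counted with multiplicity. It is \emph{$w$-light} if every interval $J$ contains at most $w|J|$ members of~$F$. Both properties pass to subsets. A $w$-sparse set is $w$-light, since a subcover of the members inside $J$ contains at most $2w|J|$ endpoints.

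\begin{lemma}[$\star$]\label{lem:model}
We can serve some of the ascending requests with $O(K^*)$ feasible subroutes, and represent the others by a set $P$ of closed intervals $I_p$, such that:
\begin{enumerate}
\item all endpoints are distinct, and the lengths are at least $2^9$ and lie in $O(\mb)$ length classes;
\item $P$ has a partition into at most $K^*$ sets that are $4$-sparse;
\item every $1$-sparse subset of $P$ can be served by four feasible subroutes.
\end{enumerate}
\end{lemma}

From now on we identify $p$ with $I_p$ and write $o_p<d_p$ for the endpoints of~$I_p$. Our task is to partition $P$ into few $1$-sparse sets.

We use the rounding theorem of Karp et al.~\cite{Karp}. Suppose that in each column of a matrix~$A$ the positive entries sum to at most $t$ and the negative entries to at least~$-t$. Then the entries of any vector $x$ can be rounded up or down, in polynomial time, so that each entry of $Ax$ increases by less than~$t$.

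\begin{lemma}\label{lem:round}
Nonnegative vectors of $1$-norm at most $t$ and with sum $v$ can be distributed into $N$ parts such that each part sums to at most $v_i/N+t$ in each coordinate~$i$.
\end{lemma}
\begin{proof}
Take a variable of value $1/N$ for each vector and part, and a row for each coordinate and part. For each vector, add a row with entry $-t$ at its $N$ variables. After rounding, this row ensures that one of these variables equals~$1$. Put the vector into such a part.\qed
\end{proof}

\begin{lemma}[$\star$]\label{lem:split}
A $w$-sparse set of intervals of length at least $2^9$ can be partitioned into $\lceil20w\rceil$ sets that are $1$-sparse. The endpoints need not be distinct.
\end{lemma}

As $P$ is $4K^*$-light, each of its length classes is $O(K^*)$-sparse. Lemma~\ref{lem:split} thus already gives the ratio $O(\mb)$. To do better, we must let many length classes share a subroute.

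\paragraph{Levels and cells}
Let $M=O(\mb)$, $M\ge4$, be a power of four that is at least the number of length classes of~$P$. If $|I_p|\in[2^i,2^{i+1})$, put $L=2^{i+3}$. For a fixed, sufficiently large power of two~$\Delta$, the grids $L\mathbb Z$ and $\Delta/3+L\mathbb Z$ have distance $L/3$, so $I_p$ avoids one of them. We split $P$ according to this grid and to the residue of $i$ modulo $\log_2(16M)$, and treat the $O(\log M)$ resulting sets separately.

We may therefore assume the following. There are powers of two $L_1,\dots,L_M$ with $L_{j+1}\ge16ML_j$. For each \emph{level} $j\in[M]$ the line is divided into \emph{cells} of length $L_j$, and these divisions are nested. Each request $p$ has a level $\ell(p)$, lies in one cell of that level, and satisfies $L_{\ell(p)}/8\le|I_p|<L_{\ell(p)}/4$. Some levels may be unused. Two facts follow by comparing lengths.
\begin{description}
\item[(F1)] Two requests of levels above $j$ intersect if their left endpoints, or their right endpoints, lie in one cell of level~$j$.
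\item[(F2)] If $\ell(p')>\ell(p)$ and $I_p$ meets the left half of $I_{p'}$, then $d_{p'}\notin I_p$.
\end{description}

A set is \emph{$w$-left-sparse} if it is $w$-light and each member $I_p$ contains at most $w|I_p|$ left endpoints of members of higher level. We define \emph{$w$-right-sparse} symmetrically. A set with both properties is $18w$-sparse, because the members of level at most $\ell(p)$ that meet $I_p$ lie in the cell of~$p$.

Fix an integer $K\ge K^*$. For the analysis, fix a partition of $P$ into at most $K$ sets that are $4$-sparse, the \emph{reference sets}. Put
\[
 \kappa=\min\{2K,M\},\qquad u=\lceil16K/\kappa\rceil .
\]
Then $16K\le\kappa u\le18K$, and $P$ is $\kappa u$-light.

\subsection{Labels and Pillars}
We next estimate, for every endpoint, how short the trips are that it may disturb. A \emph{staircase} is a sequence $p_1,\dots,p_s$ of requests with strictly increasing levels and $o_{p_1}<\dots<o_{p_s}<d_{p_1}$. Each of its members contains the left endpoints of all later members.

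\begin{lemma}\label{lem:label}
We can give each endpoint $x$ a label $\sigma(x)\in[M]$, at most the level of its request, such that:
\begin{enumerate}
\item[(a)] each cell of level $j$ contains at most $\kappa uL_j$ endpoints $x$ with $\sigma(x)\le j$;
\item[(b)] each staircase with $\sigma(o_{p_i})>\ell(p_{i-1})$ for all $i\ge2$ has at most $\kappa$ members, and the same holds after reflecting the line.
\end{enumerate}
\end{lemma}
\begin{proof}
Consider variables $0\le y_{x,1}\le\dots\le y_{x,M}\le1$, where $y_{x,j}=1$ if $j$ is the level of the request of~$x$. For each cell $V$ of each level $j$, and for each staircase, impose
\[
 \sum_{x\in V}y_{x,j}\le8KL_j,\qquad
 \sum_{i=2}^s\bigl(1-y_{o_{p_i},\ell(p_{i-1})}\bigr)\le K-1 .
\]
Impose the reflected staircase constraints as well.

This system is feasible. Let $y_{x,j}=1$ if $x$ lies in a request of level at most $j$ from its own reference set, and $y_{x,j}=0$ otherwise. In each reference set, the requests of level at most $j$ in $V$ have a subcover of total length at most $2L_j$, which contains at most $8L_j$ endpoints of that set. In a staircase, the $i$-th term equals $1$ only if the reference set of $p_i$ contains none of $p_1,\dots,p_{i-1}$. This happens at most $K-1$ times.

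For fixed $p_1$, a most violated staircase constraint is a longest path in an acyclic graph. The ellipsoid method therefore finds a solution~$y$. Let $\sigma(x)$ be the least $j$ with $y_{x,j}\ge1/2$. Then (a) holds since $16K\le\kappa u$. For a staircase as in (b), every term exceeds $1/2$, so $s\le2K$. Clearly also $s\le M$.\qed
\end{proof}

For a power of two $g\le M$, cut $[M]$ into \emph{ranges} of $g$ consecutive levels. The ranges of all sizes form a binary tree. For a range~$R$, an \emph{$R$-cell} is a cell of the highest level of~$R$. Something is \emph{above} $R$ if its levels exceed all levels of~$R$.

The \emph{gap} of $p$ is the size of the smallest range containing both $\sigma(o_p)$ and $\ell(p)$. A set $Q\subseteq P$ is \emph{uniform} if all its members have the same gap~$g$. We then call the ranges of size $g$ \emph{blocks}, and write $Q_\beta$ for the members with level in the block~$\beta$. The \emph{base} of $\beta$ is the lowest level of its upper half, or its only level if $g=1$. For $p\in Q_\beta$, the level $\ell(p)$ is at least the base. The label $\sigma(o_p)$ lies in $\beta$ and is at most the base, and it is smaller than the base if $g>1$.

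The cells of the base level are the \emph{small cells} of $\beta$, and $\lambda_\beta$ is their length. Lemma~\ref{lem:label} gives:
\begin{description}
\item[(U1)] A small cell of $\beta$ contains at most $\kappa u\lambda_\beta$ left endpoints of $Q_\beta$.
\item[(U2)] A staircase in $Q$ with members from distinct blocks has at most $\kappa$ members.
\end{description}
In each small cell we cut the left endpoints of $Q_\beta$, from left to right, into \emph{chunks} of $u\lambda_\beta$ points; the last chunk may be smaller. By (U1) there are at most $\kappa$ chunks per small cell. We also note that the small cells meeting an interval $J$ with $|J|\ge\lambda_\beta/8$ have total length at most $17|J|$.

A \emph{pillar} is a chosen point that is not an endpoint. The pillars chosen in a cell cut it into \emph{segments}.

\begin{lemma}\label{lem:cut}
Let $Q$ be uniform, let $R$ be a range consisting of whole blocks, and let $V$ be an $R$-cell. We can choose at most $M$ pillars in $V$ such that each segment contains left endpoints of $Q$ from at most $2\kappa$ blocks above~$R$.
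\end{lemma}
\begin{proof}
Sweep from left to right, and close the current segment as soon as it has left endpoints from $2\kappa$ such blocks. Suppose $s$ segments are closed. Number blocks and segments increasingly. There are $2\kappa s$ pairs $(i,j)$ such that block $i$ is above $R$ and has a left endpoint in closed segment~$j$. Pairs with the same difference $i-j$ yield a staircase, since the requests above $R$ are longer than~$V$. By (U2), $2\kappa s\le\kappa(M+s)$, so $s\le M$.\qed
\end{proof}

Given fewer than $2^\Lambda$ pillars $z_1<z_2<\cdots$ in a cell, the \emph{layer} of $z_i$ is the exponent of $2$ in~$i$. There are at most $\Lambda$ layers, and between two pillars of one layer lies a pillar of a higher layer. A request that contains pillars is \emph{assigned} to the one of highest layer. The sets of requests assigned to different pillars of one layer then have disjoint hulls.

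\subsection{Handling One End of the Requests}
We assemble subroutes from bundles. A \emph{bundle} of a range $R$ is a nonempty set of requests that have levels in $R$ and lie in one $R$-cell, its \emph{home}. The next lemma merges bundles without accumulating too many short requests anywhere.

\begin{lemma}[$\star$]\label{lem:greedy}
Let $N$ be a positive integer, and let an $Nw$-light set be partitioned into $w$-light bundles whose ranges all have the same size. List the bundles with higher ranges first. Suppose each bundle is given at most $W$ earlier \emph{rivals}, which include all earlier bundles of its range whose hull meets its own. Then we can colour the bundles with $W+N$ colours such that no bundle has the colour of a rival and each colour class is $O(w)$-light.
\end{lemma}

Let $Q$ be uniform and let $R$ consist of whole blocks. A \emph{family} of $R$ is a subset of $Q$ with levels in $R$, lying in one $R$-cell, such that its members have a common point or $R$ is a single block.

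\begin{lemma}\label{lem:family}
A family can be partitioned into at most $4\kappa$ numbered bundles with the following properties.
\begin{enumerate}
\item[(a)] A bundle uses at most one chunk of each small cell of each block. None of its members contains the left endpoint of a member from a higher block.
\item[(b)] Each bundle is $25u$-left-sparse.
\item[(c)] Among the members from one block with left endpoints in one small cell, the bundle number does not decrease from left to right.
\end{enumerate}
\end{lemma}
\begin{proof}
Write $p\prec p'$ if $o_p<o_{p'}$ and either $p'$ is in a higher block than $p$, or both are in the same block and in different chunks of the same small cell. This is a strict partial order. The bundle number of $p$ is the size of a longest chain ending in~$p$. Bundles are antichains, which gives~(a). If $p,p'$ are as in (c) with $o_p<o_{p'}$, then every predecessor of $p$ precedes $p'$, which gives~(c).

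By (a), an interval $J$ with $|J|\ge\lambda_\beta/8$ contains at most $17u|J|$ left endpoints of a bundle from block~$\beta$. Together with the second part of (a), this bounds the left endpoints of higher level in a member. For lightness, let $\beta$ be the highest block with a member inside a given interval~$J$. It contributes at most $17u|J|$ members. The members from a lower block $\beta'$ lie in one $\beta'$-cell, so their number is at most $u$ times its length. These lengths sum to at most $\lambda_\beta\le8|J|$. This proves~(b).

It remains to bound the size of a chain. Let it start with $p$ and have $n_i\ge1$ members in block $\beta_i$, where $\beta_1<\dots<\beta_s$. By (U1), $n_1\le\kappa$, so we may assume $s\ge2$. The members then have a common point, so all their left endpoints lie in~$I_p$. By (U2), $s\le\kappa$.

For $i\ge2$, let $Y_i$ consist of the requests of $Q_{\beta_i}$ whose left endpoints lie between those of the first and the last chain member in~$\beta_i$. These left endpoints lie in $I_p$, and
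\[
 |Y_i|\ge(n_i-2)\,u\lambda_{\beta_i}.
\]

Suppose $g>1$, and let $j$ be the base of $\beta_i$. The left endpoints of $Y_i$ have labels at most $j-1$, and $I_p$ lies in one cell of level $j-1$. Hence $|Y_i|\le\kappa uL_{j-1}\le u\lambda_{\beta_i}$, and $n_i\le3$.

Suppose $g=1$, and let $F$ be a reference set that meets $Y_2\cup\dots\cup Y_s$. Let $p'\in Y_i$ be the member of this intersection that starts first. It contains the left endpoints of all members of the intersection, so there are at most $4|I_{p'}|\le\lambda_{\beta_i}$ of them. None is in a block below $\beta_i$, so $\sum_{j\ge2}|F\cap Y_j|/\lambda_{\beta_j}\le1$. Summing over $F$ gives $\sum_{j\ge2}(n_j-2)\le K/u\le\kappa$.

In both cases the chain has at most $4\kappa$ members.\qed
\end{proof}

\begin{lemma}\label{lem:one}
We can partition $P$ into $O(\kappa\log^3M)$ sets that are $O(u)$-left-sparse. The same holds for right-sparse sets.
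\end{lemma}
\begin{proof}
There are $O(\log M)$ gaps. By symmetry, it suffices to partition a uniform set $Q$ into $O(\kappa\log^2M)$ sets that are $O(u)$-left-sparse.

\emph{Forming families.} Visit the ranges that consist of whole blocks in preorder, with upper halves before lower halves. At a range $R$, choose pillars as described below in each $R$-cell $V$ that contains a request. Consider the requests of $Q$ in $V$ that have level in $R$ and are not yet in a family. Those assigned to one pillar form a family. Its \emph{kind} records the size of~$R$, whether $R$ is an upper or a lower half, and the layer of the pillar. If $R$ is a block, the remaining requests in each segment form a further family, of a \emph{special} kind. Each family is split into bundles by Lemma~\ref{lem:family}. Families of the same kind and range have disjoint hulls.

\emph{Choosing pillars.} Start with the pillars of Lemma~\ref{lem:cut}. When $R$ is visited, all requests above $R$ are already in bundles. Fix a kind and a block $\beta$ above~$R$. By (F1), the requests of $Q_\beta$ of this kind with left endpoint in $V$ belong to one family. Since $V$ lies in a small cell of $\beta$, their bundle numbers are monotone. Add a pillar wherever the number changes. Afterwards the following holds:
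\begin{quote}
$(*)$\quad For each kind, the requests above $R$ with left endpoint in a given segment belong to at most $2\kappa$ bundles.
\end{quote}
If we allow $\Lambda$ layers, there are $O(\Lambda\log M)$ kinds and hence $O(M^2\Lambda\log M)$ pillars in~$V$. This is less than $2^\Lambda$ for a suitable $\Lambda=O(\log M)$. Thus $O(\log^2M)$ kinds suffice.

\emph{Colouring.} We treat each kind separately. The rivals of a bundle $X$ are the earlier bundles of its family, and the bundles of higher ranges that have a left endpoint in the hull of~$X$. We claim that there are at most $2\kappa$ of the latter.

For the special kind, $X$ lies in a segment chosen at its own range, and $(*)$ applies. If the range of $X$ is $[M]$, there are no higher ranges. Otherwise let $R$ be the parent of the range of~$X$. The members of $X$ share a point and contain no pillar chosen at~$R$, so they lie in one segment chosen at~$R$. Since the kind distinguishes upper from lower halves, all higher ranges of this kind are above~$R$. Again $(*)$ applies.

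Lemma~\ref{lem:greedy}, with $w=25u$, $N=\kappa$, and $W=6\kappa$, gives $7\kappa$ colour classes that are $O(u)$-light. Within a class, every left endpoint of higher level in $I_p$ comes from the bundle of~$p$. So the classes are $O(u)$-left-sparse.\qed
\end{proof}

\subsection{Handling Both Ends}
Intersecting the two partitions of Lemma~\ref{lem:one} gives $O(\kappa^2\log^6M)$ sets that are $O(u)$-sparse. With Lemma~\ref{lem:split} we obtain the following.

\begin{corollary}\label{cor:square}
We can partition $P$ into $O(K^2\log^6M)$ sets that are $1$-sparse.
\end{corollary}

This is good enough if $K\le\sqrt M$. For larger $K$ we treat the two ends together.

\begin{lemma}\label{lem:two}
If $K\ge\sqrt M$, we can partition $P$ into $O(K\sqrt M\log^5M)$ sets that are $1$-sparse.
\end{lemma}
\begin{proof}
Let $h=\sqrt M$, so that $2\le h\le\kappa$. By reflection it suffices to treat the requests with $\sigma(d_p)\le\sigma(o_p)$. Split them by gap, and let $Q$ be one of the $O(\log M)$ uniform sets obtained. By Lemma~\ref{lem:label}(a), each small cell of a block $\beta$ contains at most $\kappa u\lambda_\beta$ endpoints of $Q_\beta$, now counting both ends. In particular, $Q_\beta$ is $17\kappa u$-sparse. If $g\ge h$, there are at most $h$ blocks, and Lemma~\ref{lem:split} gives $O(hK)$ sets. So let $g<h$. We call the $h$ ranges of size $h$ \emph{tiers}.

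\emph{Atoms.} Fix a block $\beta$. Associate with a set of at most $u\lambda_\beta$ requests the vector that lists its number of endpoints in each small cell, divided by $u\lambda_\beta$. This vector has $1$-norm at most~$2$. Using Lemma~\ref{lem:round}, distribute the chunks of $Q_\beta$ into $a=\lceil\kappa/h\rceil\le2\kappa/h$ \emph{parts}. Each part has at most $(h+2)u\lambda_\beta\le2hu\lambda_\beta$ endpoints per small cell.

In each small cell, cut the right endpoints of a part into at most $2h$ \emph{right chunks} of at most $u\lambda_\beta$ consecutive points. Using Lemma~\ref{lem:round} again, distribute the right chunks of the part into $h$ \emph{atoms}. Each atom has at most $4u\lambda_\beta$ endpoints per small cell and is therefore $68u$-sparse.

\emph{Pillars.} Let $R$ be a tier and $V$ an $R$-cell. Take the pillars of Lemma~\ref{lem:cut}. For every block above $R$, add pillars that separate its chunks in $V$, and pillars that separate the right chunks of each of its parts. These are $O(M^2)$ pillars in total.

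A segment now has left endpoints from at most $2\kappa$ blocks above $R$, and from only one part of each. It thus has left endpoints from at most $2\kappa h$ atoms above~$R$. It has right endpoints from at most one atom of each part above $R$, which makes at most $Ma\le2\kappa h$ atoms. Call a request \emph{free} if it contains no pillar chosen for its own tier.

\emph{Free requests.} The free requests of a block $\beta$ that share an atom, a $\beta$-cell, and a segment form a bundle of the range~$\beta$. A bundle $X$ in segment $S$ has two sorts of rivals.
\begin{itemize}
\item The earlier bundles of its tier that lie in $S$ and whose home contains the home of~$X$. There is at most one for each atom of the tier, so at most $h\cdot ah\le2\kappa h$ in total.
\item The bundles of higher tiers with an endpoint in~$S$. By (F1), the free requests of such an atom with left endpoint in $S$ lie in one bundle, and likewise for right endpoints. So there are at most $4\kappa h$ of these.
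\end{itemize}
Lemma~\ref{lem:greedy} gives $O(\kappa h)$ colour classes that are $O(u)$-light. Suppose $I_p$ contains an endpoint of a free request $p'$ of higher level. If $p'$ is in the same tier, it lies in the same segment, and its home contains that of~$p$. So, whatever the tier of $p'$, the two bundles coincide or one is a rival of the other. Since atoms are $68u$-sparse, the classes are $O(u)$-sparse.

\emph{Other requests.} Fix a tier and a layer, and consider the requests of the tier that are assigned to pillars of this layer. Requests assigned to different pillars are disjoint. Take those whose pillar lies in their left half. By (F2), none of them contains the right endpoint of another one of higher level. Intersecting them with the left-sparse sets of Lemma~\ref{lem:one} therefore gives $O(u)$-sparse sets. For the remaining ones use the right-sparse sets. Over all tiers and layers, this yields $O(h\kappa\log^4M)$ sets.

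Finally, apply Lemma~\ref{lem:split}, use $\kappa u=O(K)$, and sum over the gaps.\qed
\end{proof}

When $K$ is very large, the square root disappears.

\begin{lemma}[$\star$]\label{lem:large}
If $K\ge M^2$, we can partition $P$ into $O(K\log^2M)$ sets that are $1$-sparse.
\end{lemma}

\begin{theorem}\label{thm:alg}
Without time windows and shortcuts, a deterministic polynomial-time algorithm serves all ascending requests with
\[
 O(\log^7\mb)\cdot\min\bigl\{(K^*)^2,\ K^*\sqrt{\mb},\ K^*+\mb^2\bigr\}
\]
feasible subroutes. On these instances, \MT{} can be approximated within $O(\sqrt{\mb}\log^7\mb)$, and within $O(\log^7\mb)$ if $k\ge\mb^2$.
\end{theorem}
\begin{proof}
Apply Lemma~\ref{lem:model} and split $P$ into the $O(\log M)$ sets with levels and cells. For each set and each $K\in[n+M^2]$, run the applicable constructions of Corollary~\ref{cor:square} and Lemmas~\ref{lem:two} and~\ref{lem:large}. Abandon a run if the linear program is infeasible or one of the stated bounds fails, which can happen only if $K<K^*$. Keep the smallest partition into $1$-sparse sets.

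The choice $K=K^*$ gives the first two bounds, as $(K^*)^2\le K^*\sqrt M$ when $K^*\le\sqrt M$. The choice $K=K^*+M^2$ gives the third.

For \MT, treat both directions and join the subroutes. If each direction uses at most $\rho K_1$ subroutes for an integer $\rho$, we need at most $2\rho\lceil K_1/k\rceil\le2\rho\tau$ turns by~\eqref{eq:tau}. If each uses at most $\rho(K_1+k)$, we need at most $2\rho(\tau+1)\le4\rho\tau$.\qed
\end{proof}

\section{Hardness Results}\label{sec:hard}
In a regular graph, the \emph{expansion} of a vertex set $S$ is the probability that a random neighbour of a random vertex of $S$ lies outside~$S$. The \emph{measure} of $S$ is the fraction of all vertices that it contains.

\begin{definition}[Small-Set Expansion Hypothesis, SSEH~\cite{RS}]
For every $\eta>0$ there is a $\delta>0$ such that it is \NP-hard to distinguish regular graphs in which some set of measure $\delta$ has expansion at most $\eta$ from those in which every set of measure $\delta$ has expansion at least $1-\eta$.
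\end{definition}

We first put the hypothesis into a form that concerns colourings of pairs.

\begin{lemma}[$\star$]\label{lem:gap}
Assume SSEH. There is an absolute constant $C$ such that, for every integer $q\ge3$, it is \NP-hard to distinguish the following cases for a set $\Omega$ and a multiset $E$ of pairs in $\Omega\times\Omega$.
\begin{description}
\item[Yes:] $E$ can be coloured with $q+1$ colours, each used at most $|E|/q$ times, such that each element of $\Omega$ occurs in pairs of at most $C\ln^2q$ colours.
\item[No:] For every $f\colon\Omega\to[0,1]$ with mean $\mu$, the average of $f(A)f(B)$ over $(A,B)\in E$ is at most $C(\mu^2+q^{-3})$.
\end{description}
\end{lemma}

\begin{theorem}\label{thm:hard}
Assume SSEH. There is a constant $\gamma>0$ such that, for every sufficiently large fixed $m$, it is \NP-hard to approximate \MT{} within $\gamma\sqrt m/\log m$ on instances with at most $m$ length classes and without time windows and shortcuts. This holds for $k=1$, $c=n$, $\alpha=2$, $t_{\mathrm s}=1$, and no turn time.
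\end{theorem}
\begin{proof}
Let $H=\lfloor m/2\rfloor$ and $q=\lceil H\ln^2H\rceil$. Take $(\Omega,E)$ from Lemma~\ref{lem:gap} and put $N=|\Omega|$. With $\alpha=2$ and $t_{\mathrm s}=1$, the budget of a request equals its length.

\emph{Construction.} We build a tree of half-open intervals with integer ends. The root has height~$H$, and a node of height $j$ has length $L_j=H|E|(2HN)^{2j}$. For each $A\in\Omega$, a node of height $j\ge1$ has a \emph{left child} $A$ in its first quarter and a \emph{right child} $A$ in its last quarter. All its children are disjoint.

In each leaf $x$ we place $H$ stops at integer points and name them $x_1,\dots,x_H$ in turn. If $x$ lies in a left child of its ancestor of height $j$, then $x_j$ is the leftmost stop not yet named. Otherwise it is the rightmost one.

Let $v$ be a node of height $j\ge1$. For each $(A,B)\in E$, each leaf $x$ in the left child $A$ of $v$, and each leaf $y$ in the right child $B$ of $v$, we create $qL_j/(|E|(2N)^{2j-2})$ requests from $x_j$ to~$y_j$. We say that they have height $j$ and \emph{use} $x$ and~$y$. Thus $v$ has $qL_j$ requests, all with lengths strictly between $L_j/2$ and $L_j$. There are at most $2H\le m$ length classes, and the instance has polynomial size. The naming of the stops ensures the following.

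\emph{Observation.} A request of height $j$ that uses $x$ has the stops $x_{j+1},\dots,x_H$ strictly between its origin and destination.

\emph{Yes case.} The requests of a node inherit the $q+1$ colours of~$E$. Going down the tree, we rename the colours at each node $v$ injectively, avoiding the names of all higher requests with an endpoint in~$v$. Since $v$ lies in only one child of each proper ancestor, each ancestor excludes at most $C\ln^2q$ names. Hence $q+1+CH\ln^2q=O(q)$ names suffice.

Consider a request of a node $v$ of height $j$, and the requests with the same name. No higher one has an endpoint in~$v$. Each node of height $i$ has at most $L_i$ of them, and the nodes of height $i\le j$ in $v$ have total length at most $2^{i-j}L_j$. So $v$ contains at most $4L_j$ of their endpoints, and each name defines an $8$-sparse set. Here every $1$-sparse set is served by one feasible subroute. Lemma~\ref{lem:split} gives $K^*=O(q)$.

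\emph{No case.} Let $T_j$ be the total length of the nodes of height~$j$. Give each request of height $j$ the weight $1/(qT_j)$, so that the total weight is~$H$. We show that the set $F$ of requests of a feasible subroute has weight $O(1/\sqrt q)$.

The \emph{owner} of a leaf used by $F$ is the least height at which $F$ uses it. A request in $F$ of height $j$ is \emph{regular} if both its leaves have owner~$j$.

By the observation, an irregular request of height $j$ has an endpoint strictly inside a lower request of~$F$. The open intervals of these lower requests have a subcover of total length at most $2T_{j-1}$. By the service promise, there are thus at most $2T_{j-1}\le T_j/H^2$ irregular requests of height~$j$. Over all heights, their weight is at most $1/q$.

Let $v$ have height $j$, and let $\mu_v$ be the fraction of its leaves with owner~$j$. Let $f(A)$ be the larger of the corresponding fractions in the left and the right child~$A$. The mean of $f$ is at most $2\mu_v$. So the regular members of $F$ form at most a fraction $C(4\mu_v^2+q^{-3})$ of the requests of~$v$.

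This fraction is also at most $1/q$. Indeed, all requests of $v$ pass its midpoint, so the first one to board witnesses the pick-ups of all others, and its budget is at most $L_j-1$. Using $\min\{a,b+b'\}\le\sqrt{ab}+b'$, the fraction is at most
\[
 2\sqrt{C/q}\;\mu_v+Cq^{-3}.
\]
Average this over the nodes of height $j$, and sum over~$j$. As each leaf has at most one owner, the averages of $\mu_v$ sum to at most~$1$. The regular requests therefore weigh at most $2\sqrt{C/q}+CHq^{-3}=O(1/\sqrt q)$. It follows that $K^*=\Omega(H\sqrt q)$.

All requests are ascending, so $\tau=2K^*-1$ by~\eqref{eq:tau}. The two cases differ by a factor $\Omega(H/\sqrt q)=\Omega(\sqrt m/\log m)$.\qed
\end{proof}

\begin{corollary}
Assuming SSEH, it is \NP-hard to approximate \MT{} within any constant factor, even with one vehicle and without time windows and shortcuts.
\end{corollary}

\section{Conclusion}\label{sec:end}
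Without time windows and shortcuts, \MT{} with $m$ length classes can be approximated within $\sqrt m$ up to polylogarithmic factors in~$m$. Under SSEH and $\textsf{P}\ne\NP$, this exponent is optimal. Only $O(\log c)$ length classes matter, and for fleets of at least $\mb^2$ vehicles the ratio drops to a power of $\log\mb$.

Our reduction uses an unbounded capacity and a fixed $m$, so it remains open whether $\sqrt{\log c}$ is the right dependence on the capacity. It would also be interesting to base the lower bound on $\textsf{P}\ne\NP$ alone, and to reduce the logarithmic factors, which we have not optimized. Shortcuts seem to need other methods, since a detour can delay passengers by an arbitrary amount.

\begin{thebibliography}{99}
\bibitem{CR} Charikar, M., Raghavachari, B.: The finite capacity dial-a-ride problem. In: FOCS (1998)
\bibitem{CN} Chuzhoy, J., Naor, J.: New hardness results for congestion minimization and machine scheduling. J. ACM 53(5) (2006)
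\bibitem{Dav} Davies, J.: Improved bounds for colouring circle graphs. arXiv:2107.03585 (2021)
\bibitem{DM} Davies, J., McCarty, R.: Circle graphs are quadratically $\chi$-bounded. arXiv:1905.11578 (2019)
\bibitem{GOW} Goussevskaia, O., Oswald, Y.A., Wattenhofer, R.: Complexity in geometric SINR. In: MobiHoc (2007)
\bibitem{HW} Halld\'orsson, M.M., Wattenhofer, R.: Wireless communication is in APX. In: ICALP (2009)
\bibitem{Karp} Karp, R.M., Leighton, F.T., Rivest, R.L., Thompson, C.D., Vazirani, U.V., Vazirani, V.V.: Global wire routing in two-dimensional arrays. Algorithmica 2 (1987)
\bibitem{LRS} Lauerbach, A., Reiter, K., Schmidt, M.: The complexity of counting turns in the line-based dial-a-ride problem. arXiv:2409.15192 (2024)
\bibitem{LN} Lerner, A.K., Nazarov, F.: Intuitive dyadic calculus: the basics. Expo. Math. 37(3) (2019)
\bibitem{Paepe} de Paepe, W.E., Lenstra, J.K., Sgall, J., Sitters, R.A., Stougie, L.: Computer-aided complexity classification of dial-a-ride problems. INFORMS J. Comput. 16(2) (2004)
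\bibitem{RS} Raghavendra, P., Steurer, D.: Graph expansion and the unique games conjecture. In: STOC (2010)
\bibitem{RST} Raghavendra, P., Steurer, D., Tulsiani, M.: Reductions between expansion problems. In: CCC (2012). arXiv:1011.2586
\bibitem{RSS} Reiter, K., Schmidt, M., Stiglmayr, M.: The line-based dial-a-ride problem. arXiv:2409.08860 (2024)
\bibitem{YKSM} Yakunin, A., Kupavskii, A., Sushin, A., Moiseev, S.: Near-optimal edge partitioning via intersecting families. arXiv:2505.18026 (2025)
\bibitem{ZX1} Zhao, J., Xiao, M.: Improved approximations for dial-a-ride problems. arXiv:2601.21652 (2026)
\bibitem{ZX2} Zhao, J., Xiao, M.: Approximation and inapproximability of non-preemptive dial-a-ride. arXiv:2610.30021 (2026)
\end{thebibliography}

\appendix
\section*{Appendix}
\subsection*{Deferred Proofs for the \emph{Approximation Algorithms}}

\begin{proof}[of Lemma~\ref{lem:model}]
The \emph{load} of a set of requests is the largest number of them that travel between the same two neighbouring stops. Colouring the interval graph partitions a set of load $\chi$ into $\chi$ sets of load~$1$, and hence into $\lceil\chi/c\rceil$ sets of load at most~$c$. In a feasible subroute, the requests with budget at most $b$ have load at most $b+1$, because the first to board witnesses the pick-ups of the others.

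\emph{Short requests.} The requests with $b_p<2^{10}$ thus have load $O(K^*)$. We serve them in sets of load~$1$, in which nobody is delayed. If other requests remain, then $\alpha>1$, and we rescale the line so that each request has length~$b_p$.

\emph{Long requests.} The remaining requests with $b_p\ge4c$ have load at most $cK^*$. Partition them into at most $K^*$ sets of load at most $c$, and serve each set with drop-offs before pick-ups at every stop. A window $[x,x+4c)$ contains at most $c$ pick-ups, as these passengers are all on board after the last of them. Hence $p$ witnesses at most $c\lceil b_p/(4c)\rceil\le b_p/2$ pick-ups, and symmetrically at most $b_p/2$ drop-offs. These subroutes are feasible.

\emph{The rest.} Now $2^{10}\le b_p<4c$. At each stop, list first the drop-offs by increasing length and then the pick-ups by decreasing length. Move drop-offs slightly to the left and pick-ups slightly to the right, so that they become distinct points in this order and $b_p-2\le|I_p|\le b_p$. The new lengths lie in $[2^9,4c)$, and each original length class gives rise to at most three new ones. This proves the first claim.

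Consider the requests of $P$ in one feasible subroute, and let $p$ be one of them. An endpoint in $I_p$ belongs to a stop strictly inside the trip of $p$, or is a pick-up at its origin, or is a drop-off at its destination. There are at most $b_p$ of the first type. The other two types belong to requests no longer than $p$, so there are at most $b_p+1$ of each. As $3b_p+2\le4|I_p|$, the second claim follows.

Serving a $1$-sparse set, or any subset of it, in the order of its endpoints keeps all promises. Among intervals with a common point, the first contains all left endpoints, so the load is less than $4c$. Splitting the set into four sets of load at most $c$ proves the third claim.\qed
\end{proof}

\begin{proof}[of Lemma~\ref{lem:split}]
Choose a subcover of each length class. Associate with each interval a vector that has one coordinate for every chosen interval $I$, namely its number of endpoints in $I$ divided by~$|I|$. This vector has $1$-norm at most $\sum_{i\ge9}4/2^i=1/64$, and the vectors sum to at most $w$ in each coordinate. Lemma~\ref{lem:round} gives $\lceil20w\rceil$ parts, each with at most $(1/20+1/64)|I|\le|I|/10$ endpoints in every chosen~$I$.

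Any member $I'$ is covered by the chosen intervals of its class that meet it. These lie in an interval of length $5|I'|$, so their total length is at most $10|I'|$. Hence each part has at most $|I'|$ endpoints in~$I'$.\qed
\end{proof}

\begin{proof}[of Lemma~\ref{lem:greedy}]
The \emph{density} of a bundle $X$ with home $V$ is $|X|/(w|V|)\le1$. Its \emph{predecessors} are the earlier bundles whose homes contain~$V$. Its \emph{epoch} is $\lfloor a/N\rfloor$, where $a$ is the total density of its predecessors. For any point $y$, the bundles whose homes contain $y$ form a sequence in which the predecessors of each term are exactly the earlier terms.

The predecessors of $X$ that are in the same epoch as $X$ have total density less than~$N$. So fewer than $N$ colours have density at least $1$ among them. We colour the bundles in order, and give $X$ a colour that differs from these colours and from those of its rivals. Then, in the sequence of any point, each colour has density less than $2$ in each epoch.

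Fix an interval $J$. The cell of a request inside $J$ has length at most $8|J|$. Call a range $R$ \emph{low} if the $R$-cells have length at most $8|J|$. If there are low ranges, let $R$ be the highest one, and let $J'$ be the union of the $R$-cells that meet~$J$. Then $|J'|\le17|J|$. For $y\in J'$, let $D(y)$ be the total density of the bundles of low ranges whose homes contain~$y$. Since the whole set is $Nw$-light, $\int_{J'}D(y)\,dy\le N|J'|$. These bundles are consecutive in the sequence of $y$, so they span at most $D(y)/N+2$ epochs. A colour class therefore has at most
\[
 w\int_{J'}2\bigl(D(y)/N+2\bigr)\,dy\le6w|J'|=O(w|J|)
\]
requests of low ranges inside~$J$.

All other requests inside $J$ belong to the lowest range that is not low. The bundles of one colour in this range are $w$-light and have disjoint hulls. Together they have at most $w|J|$ requests inside~$J$.\qed
\end{proof}

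\begin{proof}[of Lemma~\ref{lem:large}]
Here $\kappa=M$ and $u\ge M$. Lemma~\ref{lem:label} remains true if we raise each label to the level of its request. Then $P$ and its reflection are uniform with gap~$1$. We repeat the construction of Lemma~\ref{lem:one} for $Q=P$ with three changes.

First, we split the family of each pillar in two, according to whether the pillar lies in the left or the right half of a request. We record this in the kind. Kinds of the second sort are treated with left and right exchanged, so we describe only the others. By Lemma~\ref{lem:family}(a) and (F2), no member of a bundle contains an endpoint of a member of higher level.

Second, we refine the bundles. A bundle has at most $uL_j$ requests of level~$j$. Sort them by right endpoint, and cut them into at most $M$ \emph{runs} of at most $2uL_j/M$ requests. The $i$-th runs of all levels form the $i$-th \emph{sub-bundle}. An interval $J$ contains only requests with $L_j\le8|J|$, so each sub-bundle is $(32u/M)$-light.

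Third, we add pillars in each $R$-cell $V$. Fix a kind and a level above~$R$. By (F1), the corresponding requests with right endpoint in $V$ belong to one family, and so to at most $4M$ bundles. We add pillars that separate the right endpoints of different runs of this level in each of these bundles. This makes $O(M^3)$ pillars per kind, so $O(\log M)$ layers and $O(\log^2M)$ kinds still suffice.

Consider one kind and one segment. By $(*)$, the requests above $R$ with left endpoint in the segment lie in at most $2M^2$ sub-bundles. Those with right endpoint in the segment lie in at most $4M$ sub-bundles per level, and so in at most $4M^2$. Let the rivals of a sub-bundle be the earlier sub-bundles of its family, and those of its kind and of higher ranges with an endpoint in its hull. The argument of Lemma~\ref{lem:one} shows that there are at most $10M^2$.

Lemma~\ref{lem:greedy}, with $w=32u/M$ and $N=M^2$, gives $O(M^2)$ colour classes per kind. They are $O(u/M)$-light, and no member contains an endpoint of a member of higher level. So they are $O(u/M)$-sparse, and Lemma~\ref{lem:split} yields $O(Mu\log^2M)=O(K\log^2M)$ sets.\qed
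\end{proof}

\subsection*{Deferred Proof for the \emph{Hardness Results}}

\begin{proof}[of Lemma~\ref{lem:gap}]
We choose $\eta\le1/2$ below, depending only on~$q$. Let $\delta$ be given by SSEH, and let $G$ be a regular graph on a vertex set $V$ with $\delta|V|\ge2$. Put
\[
 s=\lceil8\ln q/\delta\rceil,\qquad D=s\lceil2\ln q\rceil,\qquad
 \Sigma=V\times[q],\qquad\Omega=\Sigma^D.
\]
Then $D\ge2s$ and $D\delta\le27\ln^2q$. We call the second component of an element of $\Sigma$ its \emph{tag}. A \emph{step} moves the vertex to a random neighbour and keeps the tag.

Draw $Y_1,\dots,Y_s\in\Sigma$ uniformly and independently. To generate $A\in\Omega$, obtain $A_i$ by a step from $Y_i$ for $i\le s$, draw $A_i$ uniformly for $i>s$, and finally permute the coordinates at random. Generate $B$ in the same way from the same $Y_1,\dots,Y_s$, with fresh randomness. The multiset $E$ has one pair $(A,B)$ for each of the equally likely outcomes. It has polynomial size, and both $A$ and $B$ are uniform on~$\Omega$.

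\emph{Yes case.} Let $S$ have measure $\delta$ and expansion at most~$\eta$. Call $i\le s$ a \emph{link} if both steps from $Y_i$ end in~$S$. By convexity, this has probability at least $\delta(1-\eta)^2\ge\delta/4$. So there is no link with probability at most $e^{-s\delta/4}\le q^{-2}$. By the Chernoff bound, $A$ has more than $6D\delta$ coordinates in $S$ with probability at most $2^{-6D\delta}\le q^{-2}$, and the same holds for~$B$.

Give colour $0$ to the outcomes in which one of these three events occurs. They form a fraction of at most $3q^{-2}\le1/q$. Colour each other outcome with the tag of its first link. Tags are independent of vertices, so each colour has probability at most $1/q$. A tuple occurs only with colour $0$ and with at most $6D\delta=O(\ln^2q)$ of its own tags.

\emph{No case.} We also write $G$ for the operator that averages a function over one step. Norms are $2$-norms with respect to the uniform probability measure. Let $e(T,T')$ be the probability that a random directed edge goes from $T$ to~$T'$. By assumption, $e(S,S)\le\eta\delta$ for all $S$ of measure~$\delta$.

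\emph{Observation 1: If $\eta$ is small enough in terms of $q$, then $\|G\mathbf 1_T\|^2\le q^{-3}/D$ for every $T\subseteq V$ of measure at most $4q^5\delta$.}

A set $T'$ of measure at most $r\delta$, where $r\ge1$, satisfies $e(T',T')\le2r^2\eta\delta$. If its measure is at most $\delta$, this follows by passing to a superset. Otherwise, a random subset of measure $\delta$ contains each edge inside $T'$ with probability at least $1/(2r^2)$.

For $0<\xi<1$, let $U$ be the set on which $G\mathbf 1_T>\xi$. By Markov's inequality, $T\cup U$ has measure at most $8q^5\delta/\xi$. Hence
\[
 \|G\mathbf 1_T\|^2\le4q^5\delta\,\xi+e(U,T)\le\bigl(4q^5\xi+128q^{10}\eta/\xi^2\bigr)\,\delta .
\]
Choose $\xi$ and then $\eta$ so that the bracket is at most $q^{-3}/(27\ln^2q)$. This proves the observation.

\emph{Observation 2: Let $d\ge D/2$, and let $F\colon\Sigma^d\to[0,1]$ be symmetric with mean~$\nu$. Put $\varphi(a)=\E[F\mid a_1=a]-\nu$. Then $\|G\varphi\|^2\le(64\nu^2\ln q+6q^{-3})/D$.}

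The functions $\varphi(a_1),\dots,\varphi(a_d)$ are projections of $F$ onto mutually orthogonal subspaces, so $\|\varphi\|^2\le1/d\le\delta$. Let $\psi$ agree with $\varphi$ where $|\varphi|\le1/(2q^2)$ and vanish elsewhere. The support of $\varphi-\psi$ has measure at most $4q^4\delta$, so its projection $T$ to $V$ has measure at most $4q^5\delta$. As $|\varphi-\psi|\le\mathbf 1_T$, Observation~1 gives $\|G(\varphi-\psi)\|^2\le q^{-3}/D$.

We claim that $v=d\|\psi\|^2$ is at most $16\nu^2\ln q+q^{-3}$. The argument is the usual one for the level-one inequality of Boolean analysis. We may assume $v>q^{-3}$. The sum $Z=\sum_{i\le d}(\psi(a_i)-\E\psi)$ satisfies $\E[FZ]=d\,\E[\varphi\psi]=v$. Its terms are independent, centred, and bounded by $q^{-2}$, and its variance is at most~$v$. Put $\omega=2\ln q$ and $t=\sqrt{\omega/v}\le q^2$. From $e^x\le1+x+x^2$ for $|x|\le1$ we get $\E e^{tZ}\le e^{t^2v}=e^\omega$. For $z=2\omega/t$ we have $FZ\le Fz+e^{t(Z-z)}/t$ pointwise. Taking expectations,
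\[
 v\le2\nu\sqrt{\omega v}+e^{-\omega}\sqrt{v/\omega}.
\]
Thus $v\le8\nu^2\omega+2q^{-4}$, which proves the claim. The observation follows from $\|G\varphi\|^2\le2\|\psi\|^2+2\|G(\varphi-\psi)\|^2$ and $\|\psi\|^2\le2v/D$.

Now let $f\colon\Omega\to[0,1]$ have mean $\mu$. Averaging over the final permutations, we may assume that $f$ is symmetric and omit them. Consider the martingale $\mu_i=\E[f(A)\mid Y_1,\dots,Y_i]$, which starts at $\mu_0=\mu$. Given $Y_1,\dots,Y_s$, the tuples $A$ and $B$ are independent and identically distributed, so $\E[f(A)f(B)]=\E\mu_s^2$.

Fix $i<s$ and $Y_1,\dots,Y_i$. Averaging $f$ over $A_1,\dots,A_i$ gives a symmetric function $F$ of the other $D-i\ge D/2$ coordinates, which are independent and uniform. Its mean is $\mu_i$, and $\mu_{i+1}-\mu_i=(G\varphi)(Y_{i+1})$. By Observation~2,
\[
 \E\mu_{i+1}^2\le\Bigl(1+\frac{64\ln q}{D}\Bigr)\E\mu_i^2+\frac{6q^{-3}}{D}.
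\]
Since $s/D\le1/(2\ln q)$, iterating gives $\E\mu_s^2\le e^{32}(\mu^2+3q^{-3})$.\qed
\end{proof}

\end{document}
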